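\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\DeclareMathOperator{\tr}{tr}

\title{Exact Regret and Nash Gap of Thompson Sampling\\ in Stochastic Games}
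\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ergodic linear-quadratic $N$-player game with an unknown common drift matrix, for which Cohen, He, and Wang proposed a Thompson Sampling algorithm with a Bayesian regret bound of $O(\sqrt{T\log T})$. We show that the regret of player $i$ equals $2\kappa^i\log T+O(1)$ for an explicit $\kappa^i>0$, and that the least regret of any strategy equals $\kappa^i\log T+O(1)$. The largest gain from a unilateral deviation over the horizon $T$ is also $\kappa^i\log T+O(1)$. Averaging $L$ posterior samples divides its leading term by $L$, and using the posterior mean makes the gain bounded in $T$. Finally, we compute, up to a bounded term, the cost that each player's learning imposes on the others. The Gaussian priors may be truncated to any convex body, and the sampled feedbacks need not stabilize the true system.
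\end{abstract}

\section{Introduction}\label{sec:1}

We consider the stochastic differential game of Cohen, He, and Wang \cite{CHW}. Each of $N$ players steers a $d$-dimensional linear diffusion, observes only that diffusion, and pays a quadratic running cost that involves the states of all players. The drift matrix is shared, and nobody knows it. We ask how much it costs to learn this matrix, and how much a player can gain by leaving the learning rule that the others follow.

The full-information game was solved by Bardi and Priuli \cite{BP}. For the game with learning, \cite{CHW} adapts the Thompson Sampling (TS) algorithm with dynamic episodes of Ouyang, Gagrani, and Jain \cite{OGJ}. Its main theorem bounds each player's Bayesian regret by $O(\sqrt{T\log T})$, assuming that every feedback that can be sampled makes every system in the support of the prior a contraction. Its second theorem states that the TS profile is a Nash equilibrium for the ergodic cost. That criterion does not see gains of size $o(T)$. Other models of learning in linear-quadratic games are studied in \cite{CGZ,PZ}.

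More is known for a single controller. When the input matrix is known, as it is here, certainty-equivalent algorithms that are given a stabilizing controller have regret $O(\log^2T)$ \cite{CCK} and $O(\log T)$ \cite{JP} in discrete time. Liu \cite{Liu} characterizes the structured models whose local minimax regret has order $\log T$, with bounds that match up to constant factors. Nearly logarithmic bounds for episodic diffusion problems appear in \cite{BGHZ,BHX}. Sharp constants in front of $\log T$ go back to Lai \cite{Lai} and Lai and Wei \cite{LW}, for regulation without a control cost, and exact asymptotics on the scale $\sqrt T$ are given in \cite{WJ}. The guarantees for TS in \cite{OGJ,Gag,Kar,FSB}, where the input matrix is also unknown, have order $\sqrt T$ up to logarithms. They use either a stability condition on the support of the prior or a separate stabilization phase; see also \cite{HF}. Thus the order $\log T$ is to be expected for a suitable algorithm. Our contribution is to determine the regret of TS itself, the optimal regret, and the strategic effects of learning, each up to a bounded additive term.

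Let player $i$ run the algorithm with the average of $L_i$ posterior samples in each episode. The case $L_i=1$ is TS, and $L_i=\infty$ stands for the posterior mean. Our first result is that
\[
\cR^i(\hat\alpha^i,T)=\Big(1+\frac1{L_i}\Big)\kappa^i\log T+O(1),
\qquad
\inf_\alpha\cR^i(\alpha,T)=\kappa^i\log T+O(1),
\]
where $\cR^i$ is the regret of \cite{CHW} and the infimum includes strategies that know $T$. Hence TS has the optimal order and loses exactly a factor of two. No stability condition is imposed on the prior.

The other two results concern the costs actually paid when all players learn at once, possibly from different priors. The regret $\cR^i$ does not measure these costs, since it places the opponents in their stationary laws. We show that the best deviation over the horizon $T$ saves $(\kappa^i/L_i)\log T+O(1)$. In particular, the posterior-mean profile is an $O(1/T)$-Nash equilibrium of the time-averaged game for all $T$ simultaneously. We also show that each opponent $j$ adds an explicit term $\chi^{ij}\log T$ to the cost of player $i$. To our knowledge these expansions are new, the first one even for $N=1$.

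Several ingredients have earlier sources. The factor two reflects the elementary fact that a posterior sample has twice the mean squared error of the posterior mean; a related ratio for Gaussian bandits is found in \cite{SZB}. Averages of posterior samples have been used in Bayesian optimization \cite{DAZ}. Bounding regret from below by an estimation error is the approach of \cite{Lai,ZS,Liu}. Our stability proof uses a small-ball estimate in the spirit of \cite{Sim}, and a count of exceptional episodes in the spirit of \cite{AS}. It combines them with a bound on the total variation of the sampled parameters. The remainder $O(1)$ and the results on actual costs require, in addition, that errors of first order cancel.

Section \ref{sec:2} treats the game with known drift. Section \ref{sec:3} introduces the learning model and states the main results, Theorems \ref{thm:regret}--\ref{thm:cost}. Section \ref{sec:4} evaluates the constants in two examples, and Section \ref{sec:5} concludes. The proofs are in the appendix.

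\section{The ergodic $N$-player game with full information}\label{sec:2}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|a|_R^2=a^\top Ra$. Let $W^1,\dots,W^N$ be independent $d$-dimensional Brownian motions. The state of player $i\in[N]$ starts from a deterministic point and follows
\begin{equation}\label{eq:dyn}
dX^i_t=(AX^i_t-\alpha^i_t)\,dt+\sigma^i\,dW^i_t .
\end{equation}
The running cost of this player is
\[
F^i(\boldsymbol x,a)=\sum_{j,l=1}^N(x^j-\bar x^j_i)^\top Q^i_{jl}(x^l-\bar x^l_i)+\tfrac12|a|_{R^i}^2 ,
\]
where the $\bar x_i^j\in\R^d$ are reference positions. The following standing assumption is implied by conditions (A3) and (A4) of \cite{CHW}.

\begin{assumption}\label{as:cost}
There is $\rho>0$ such that, for every $i$, the matrix $\sigma^i$ is invertible, $R^i$ is symmetric positive definite, the block matrix $(Q^i_{jl})_{j,l}$ is symmetric, and $\lambda_{\min}(Q^i_{ii})-\sum_{j\ne i}\|Q^i_{ij}\|\ge\rho$.
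\end{assumption}

Let $\Lambda^i=\Lambda^i(A)$ be the positive definite solution of the Riccati equation
\begin{equation}\label{eq:ARE}
\Lambda^i(R^i)^{-1}\Lambda^i-A^\top\Lambda^i-\Lambda^iA=2Q^i_{ii},
\end{equation}
and let the vectors $\eta^i=\eta^i(A)$ solve
\begin{equation}\label{eq:eta}
\tfrac12A^\top R^iA\,\eta^i+\sum_jQ^i_{ij}(\eta^j-\bar x_i^j)=0,\qquad i\in[N].
\end{equation}
Put $K^i=(R^i)^{-1}\Lambda^i-A$ and $m^i=\cN(\eta^i,V^i)$, where $K^iV^i+V^i(K^i)^\top=\sigma^i(\sigma^i)^\top$. Let $f^i(x,a;A)$ be the integral of $F^i$, with $x^i=x$, against $\prod_{j\ne i}m^j(dx^j)$. The equilibrium feedback, the relative value, and the value are
\begin{align}
\bar a^i(x;A)&=(R^i)^{-1}\Lambda^i(x-\eta^i)+A\eta^i,\label{eq:feedback}\\
v^i(x;A)&=\tfrac12(x-\eta^i)^\top\Lambda^i(x-\eta^i)+(R^iA\eta^i)^\top(x-\eta^i),\notag\\
\lambda^i(A)&=f^i(\eta^i,A\eta^i;A)+\tfrac12\tr\big(\sigma^i(\sigma^i)^\top\Lambda^i\big).\notag
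\end{align}
The next proposition is standard linear-quadratic theory. It says that $(v^i,m^i,\lambda^i)_i$ solves the HJB--KFP system of \cite{BP,CHW}.

\begin{proposition}\label{prop:full}
These objects are uniquely defined and smooth in $A\in\R^{d\times d}$. The feedback $\bar a^i$ produces the drift $-K^i(x-\eta^i)$, which is stable and has invariant law $m^i$. For all $x$ and $a$,
\begin{equation}\label{eq:square}
f^i(x,a;A)+\nabla v^i(x;A)^\top(Ax-a)+\tfrac12\tr\big(\sigma^i(\sigma^i)^\top\Lambda^i\big)
=\lambda^i(A)+\tfrac12|a-\bar a^i(x;A)|^2_{R^i}.
\end{equation}
\end{proposition}

\begin{remark}\label{rem:sylvester}
In \cite[Proposition 2.1]{CHW} the Hessian of $v^i$ is written as $R^i(\varsigma^i\Upsilon^i+A)$, where $\varsigma^i=\frac12\sigma^i(\sigma^i)^\top$ and $\Upsilon^i\succ0$ solves $\Upsilon^i\varsigma^iR^i\varsigma^i\Upsilon^i=A^\top R^iA+2Q^i_{ii}$. This requires that matrix to be symmetric, which is the Sylvester condition of \cite{BP}. When it is symmetric, it is the stabilizing solution of \eqref{eq:ARE}, and the feedback of \cite{CHW} equals \eqref{eq:feedback}. Symmetry fails, for instance, when $R^i=\varsigma^i=I_d$ and $A\ne A^\top$. We therefore define the equilibrium feedback by \eqref{eq:feedback}, which is valid for every $A$.
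\end{remark}

\section{Learning for the $N$-player game}\label{sec:3}

From now on $A$ is unknown. It lies in a known linear space $\M\subset\R^{d\times d}$ that contains $I_d$. The choice in \cite{CHW} is $\M=\R^{d\times d}$, and the symmetric matrices are another example. We identify $\M$ with $\R^n$ through an orthonormal basis. The next assumption is in force everywhere except in Proposition \ref{prop:nonconvex}.

\begin{assumption}[Prior distribution]\label{as:prior}
The set $\Theta\subset\M$ is compact and convex, with nonempty interior. The prior $\pi^i$ of player $i$ is $\cN(\mu^i_0,\Sigma^i_0)|_\Theta$, a nondegenerate Gaussian law conditioned on $\Theta$.
\end{assumption}

Player $i$ has a private sequence $\xi^i=(\xi^i_k)_{k\ge0}$ of independent uniform variables. Under $\PP^i$ the matrix $A$ has law $\pi^i$, and $A,W^1,\dots,W^N,\xi^1,\dots,\xi^N$ are independent. The information of player $i$ is $\cF^i_t=\sigma(\xi^i,X^i_s:s\le t)$.

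\begin{definition}
A strategy of player $i$ is \emph{admissible} if it is a nonanticipative measurable functional of $(\xi^i,X^i)$, equation \eqref{eq:dyn} has a unique strong solution for each $A\in\Theta$, and $\E^i\int_0^T|\alpha_t|^2dt<\infty$ for all $T$. The set of these strategies is $\mathcal A^i$. Ergodicity is not required.
\end{definition}

\subsection{Thompson Sampling algorithm}

Define the linear map $\Phi^i(x):\M\to\R^d$ by $\Phi^i(x)H=(\sigma^i)^{-1}Hx$. For any admissible strategy, Girsanov's theorem \cite[Chapter 7]{LS} shows that the likelihood of $B\in\Theta$ given $\cF^i_t$ is proportional to
\begin{equation}\label{eq:lik}
\mathsf L_t(B)=\exp\Big(\int_0^t(\Phi^i(X^i_s)B)^\top(\sigma^i)^{-1}(dX^i_s+\alpha_s\,ds)-\frac12\int_0^t|\Phi^i(X^i_s)B|^2ds\Big).
\end{equation}
Bayes' formula and optional sampling give the following form of \cite[Proposition 3.1]{CHW}.

\begin{proposition}[Posterior distribution]\label{prop:post}
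At every bounded stopping time $\tau$, the law of $A$ given $\cF^i_\tau$ under $\PP^i$ is $\cN(\mu^i_\tau,\Sigma^i_\tau)|_\Theta$, where
\begin{align*}
(\Sigma^i_t)^{-1}&=(\Sigma^i_0)^{-1}+\int_0^t\Phi^i(X^i_s)^\top\Phi^i(X^i_s)\,ds,\\
\mu^i_t&=\Sigma^i_t\Big((\Sigma_0^i)^{-1}\mu^i_0+\int_0^t\Phi^i(X^i_s)^\top(\sigma^i)^{-1}(dX^i_s+\alpha_s\,ds)\Big).
\end{align*}
\end{proposition}

Fix $L_i\in\{1,2,\dots,\infty\}$, with $1/\infty=0$. Player $i$ starts from $t^i_0=0$ and $\ell^i_0=2$, and does the following in episode $k=0,1,\dots$.
\begin{itemize}
\item Using $\xi^i_k$, draw $L_i$ independent samples from the posterior at time $t^i_k$, and let $\hat A^i_k$ be their average. If $L_i=\infty$, let $\hat A^i_k$ be the posterior mean.
\item Apply $\hat\alpha^i_t=\bar a^i(\hat X^i_t;\hat A^i_k)$, where $\hat X^i$ is the player's state, until
\[
t^i_{k+1}=(t^i_k+\ell^i_k)\wedge\inf\big\{t\ge t^i_k+1:\det\Sigma^i_t\le\tfrac12\det\Sigma^i_{t^i_k}\big\}.
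\]
\item Set $T^i_k=t^i_{k+1}-t^i_k$ and $\ell^i_{k+1}=T^i_k+1$.
\end{itemize}
For $L_i=1$ this is Algorithm 1 of \cite{CHW} in continuous time, with the feedback understood as in Remark \ref{rem:sylvester}. The strict inequality used there gives the same times almost surely, since $\det\Sigma_t^i$ is strictly decreasing. We write $k(t)$ for the index of the episode that contains $t$.

\subsection{Main results}

All expansions below hold for $T\ge2$, and $O(1)$ is bounded uniformly in $T$. As in \cite{CHW}, the Bayesian regret of $\alpha\in\mathcal A^i$ is
\[
\cR^i(\alpha,T)=\E^i\Big[\int_0^Tf^i(X^i_t,\alpha_t;A)\,dt-T\lambda^i(A)\Big].
\]
Let $G^i(x;A):\M\to\R^d$ be the derivative of $\bar a^i(x;A)$ with respect to $A$. Define the Fisher information per unit time and the learning constant by
\begin{equation}\label{eq:kappa}
\cI^i(A)=\int(\Phi^i)^\top\Phi^i\,dm^i,
\qquad
\kappa^i=\frac12\,\E^i\tr\Big[\cI^i(A)^{-1}\int(G^i)^\top R^iG^i\,dm^i\Big].
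\end{equation}

\begin{theorem}\label{thm:regret}
Under Assumptions \ref{as:cost} and \ref{as:prior}, we have $\kappa^i>0$ and
\[
\cR^i(\hat\alpha^i,T)=\Big(1+\frac1{L_i}\Big)\kappa^i\log T+O(1),
\qquad
\inf_{\alpha\in\mathcal A^i}\cR^i(\alpha,T)=\kappa^i\log T+O(1).
\]
Fix $\Theta$ and the data $\sigma^i,R^i,Q^i_{ii},X_0^i,\pi^i$. Then $\kappa^i$ and the remainders are bounded independently of $N$, as long as $\rho^{-1}$, $\max_j\|R^j\|$, and $\max_j|\sum_lQ^j_{jl}\bar x^l_j|$ stay bounded.
\end{theorem}

The proof starts from the classical completion of squares. We carry it out at the true parameter, so that the estimation error enters quadratically.

\begin{proposition}\label{prop:dec}
For every $\alpha\in\mathcal A^i$,
\[
\cR^i(\alpha,T)=\frac12\E^i\int_0^T|\alpha_t-\bar a^i(X^i_t;A)|_{R^i}^2dt+\E^i\big[v^i(X^i_0;A)-v^i(X^i_T;A)\big].
\]
\end{proposition}

The first expansion is then a special case of the next result, which also covers functionals that are of first order in the estimation error. For $B$ near $A$, let $m^i_{A,B}$ be the invariant law of \eqref{eq:dyn} under the feedback $\bar a^i(\cdot;B)$.

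\begin{proposition}\label{prop:exp}
Let $h(x;A,B)$ be a polynomial of degree at most two in $x$, with coefficients smooth on $\M^2$. Suppose that $\phi(A,B)=\int h(x;A,B)\,m^i_{A,B}(dx)$ vanishes when $B=A$. Then
\[
\E^i\int_0^Th(\hat X^i_t;A,\hat A^i_{k(t)})\,dt=\mathfrak c^i(h)\log T+O(1),
\]
where
\begin{equation}\label{eq:ch}
\mathfrak c^i(h)=\frac12\E^i\tr\Big[\cI^i(A)^{-1}\Big(\nabla_A^2\phi+\frac1{L_i}\nabla_B^2\phi\Big)(A,A)\Big].
\end{equation}
\end{proposition}

We prove the lower bound with an additional linear cost, which will represent the opponents. Here $\|\cdot\|_p$ is the norm of $L^p(\PP^i)$.

\begin{proposition}\label{prop:lower}
Let $g_t=g_t(A)\in\R^d$ satisfy $\|g_t\|_2\le C_0(1+t)^{-1/2-\delta_0}$ for some $C_0,\delta_0>0$. There is $C$ such that, for all $\alpha\in\mathcal A^i$ and $T\ge2$,
\[
\cR^i(\alpha,T)+\E^i\int_0^Tg_t^\top(X^i_t-\eta^i)\,dt\ge\kappa^i\log T-C .
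\]
\end{proposition}

The support in \cite{CHW} need not be convex. Under the contraction condition of that paper, read in the operator norm, the logarithmic order holds for such supports as well.

\begin{proposition}\label{prop:nonconvex}
In Assumption \ref{as:prior}, let $\Theta$ instead be any bounded Borel set of positive measure, and let $L_i=1$. Suppose that, for some $c>0$, $\|e^{(A-(R^i)^{-1}\Lambda^i(B))t}\|\le e^{-ct}$ for all $A,B\in\Theta$ and $t\ge0$. Then $\cR^i(\hat\alpha^i,T)=O(\log T)$.
\end{proposition}

We turn to the costs actually paid. For an admissible profile $\bal$, let
\[
J^i_T(\bal)=\E^i\int_0^TF^i(\boldsymbol X_t,\alpha^i_t)\,dt .
\]
Write $\hat\bal=(\hat\alpha^1,\dots,\hat\alpha^N)$, and $[\hat\bal^{-i};\alpha]$ for the profile in which player $i$ switches to $\alpha$.

\begin{theorem}\label{thm:nash}
Under Assumptions \ref{as:cost} and \ref{as:prior}, for every $i$,
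\[
J^i_T(\hat\bal)-\inf_{\alpha\in\mathcal A^i}J^i_T([\hat\bal^{-i};\alpha])=\frac{\kappa^i}{L_i}\log T+O(1).
\]
In particular, if all players use the posterior mean, there is a constant that bounds the gain of every deviation at every horizon.
\end{theorem}

For $j\ne i$, define
\[
h^{ij}(x;A)=2(x-\eta^j)^\top\sum_lQ^i_{jl}(\eta^l-\bar x^l_i)+(x-\eta^j)^\top Q^i_{jj}(x-\eta^j)-\tr(Q^i_{jj}V^j).
\]
This function has mean zero under $m^j$. The density $d\pi^i/d\pi^j$ is the exponential of a quadratic function of $A$, so \eqref{eq:ch} defines the constant
\[
\chi^{ij}=\mathfrak c^j\Big(\frac{d\pi^i}{d\pi^j}\,h^{ij}\Big).
\]

\begin{theorem}\label{thm:cost}
Under Assumptions \ref{as:cost} and \ref{as:prior}, for every $i$,
\[
J^i_T(\hat\bal)=T\,\E^i[\lambda^i(A)]+\Big[\Big(1+\frac1{L_i}\Big)\kappa^i+\sum_{j\ne i}\chi^{ij}\Big]\log T+O(1).
\]
\end{theorem}

The remainders in these two theorems may depend on $N$. Dividing by $T$ shows that $\hat\bal$ is a Nash equilibrium for the ergodic cost $\liminf_T J^i_T/T$. Neither the contraction condition nor the additional positivity condition of \cite[Theorem 3.2]{CHW} is needed.

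An opponent's parameter error at time $t$ has size $t^{-1/2}$, and it enters $F^i$ linearly. A direct estimate therefore loses $\sqrt T$. The second bound below shows that the systematic part of this error is smaller, and is square integrable in time. Let $X^{*,i}$ be the state under $\alpha^{*,i}_t=\bar a^i(X^{*,i}_t;A)$, with the same initial point and the same $W^i$.

\begin{proposition}\label{prop:bias}
There are $C,\delta>0$ such that, for $T\ge2$ and $t\ge0$,
\begin{gather*}
\E^i\int_0^T\big(|\hat X^i_t-X^{*,i}_t|^2+|\hat\alpha^i_t-\alpha^{*,i}_t|^2\big)dt\le C\log T,\\
\big\|\E^i[\hat X^i_t\mid A]-\eta^i(A)\big\|_2\le C(1+t)^{-1/2-\delta}.
\end{gather*}
\end{proposition}

The first bound replaces the rates $\sqrt{T\log T}$ and $T^{3/4}\sqrt{\log T}$ obtained in \cite{CHW} for the state and the control.

\section{Examples}\label{sec:4}

\subsection{Symmetric system}

Let $\M$ be the space of symmetric matrices. Take $\sigma^i=sI_d$, $R^i=rI_d$, $Q^i_{ii}=qI_d$, and all reference positions equal to zero. Then $\eta^i=0$, $K^i=K=(A^2+(2q/r)I_d)^{1/2}$, and $\Lambda^i=r(A+K)$. Let $a_l$ be the eigenvalues of $A$, and put $k_l=(a_l^2+2q/r)^{1/2}$. In an eigenbasis of $A$, the derivative of $A+K$ multiplies the entry $H_{jl}$ by $1+(a_j+a_l)/(k_j+k_l)$. Both quadratic forms in \eqref{eq:kappa} are diagonal in the coordinates $(H_{jl})_{j\le l}$, so
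\[
\kappa^i=\frac{rs^2}2\,\E^i\sum_{j\le l}\Big(1+\frac{a_j+a_l}{k_j+k_l}\Big)^2\le rs^2d(d+1).
\]

\subsection{Scalar system}

Now take $d=1$, a common prior on $\Theta=[-a,a]$, $Q^i_{jj}=q'$ for $j\ne i$, and all $L_i=1$. The closed-loop coefficient under the sample $B$ is $A-B-K(B)$. If $3a^2>2q/r$, it is positive for some $A,B\in\Theta$, so the contraction condition fails. Our theorems still apply. Here $\cI^i=1/(2K)$, and the function $\phi$ associated with $h^{ij}$ is
\[
\phi(A,B)=\frac{q's^2}2\Big(\frac1{B+K(B)-A}-\frac1{K(A)}\Big).
\]
Since $\phi$ vanishes on the diagonal, $\phi_{AA}+\phi_{BB}=-2\phi_{AB}=2q's^2(1+A/K)/K^3$ there. Hence
\begin{align*}
\cR^i(\hat\alpha^i,T)&=rs^2\,\E\big[(1+A/K)^2\big]\log T+O(1),\\
J^i_T(\hat\bal)-T\,\E[\lambda^i]&=\cR^i(\hat\alpha^i,T)+2(N-1)q's^2\,\E\Big[\frac{1+A/K}{K^2}\Big]\log T+O(1).
\end{align*}
The regret does not depend on $N$. For $q'>0$, however, the coefficient of $\log T$ in the cost actually paid grows linearly in $N$.

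\section{Conclusion and Future outlook}\label{sec:5}

We determined the regret, the Nash gap, and the total cost of TS in this game up to bounded terms. To leading order, half of the regret is the unavoidable cost of estimating the drift. The other half is caused by sampling, and it is exactly what a deviating player can recover.

Our remainders are not explicit in $d$ or $\Theta$, and the proofs use the boundedness of $\Theta$. Untruncated priors, and games in which players observe one another, remain to be treated.

\appendix
\section{Appendix}

Until Section \ref{sec:game} we fix a player, drop the index $i$, and write $Q=Q^i_{ii}$. Quantities such as $K$, $\eta$, and $\cI$ are evaluated at the true $A$ unless an argument is shown. The positive constants $c,C,\delta$ may change from line to line. They never depend on time, on the episode, or on the admissible strategy under consideration.

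\subsection{Proof of Propositions \ref{prop:full} and \ref{prop:dec}}\label{sec:A1}

The pair $(A,I_d)$ is controllable and $Q\succ0$, so \eqref{eq:ARE} has a unique positive definite solution \cite{LR}. The equation can be written as
\begin{equation}\label{eq:lyap}
K^\top\Lambda+\Lambda K=2Q+\Lambda R^{-1}\Lambda\succ0,
\end{equation}
so $-K$ is stable. By the implicit function theorem $\Lambda$ is smooth, and its derivative in the direction $H$ solves
\begin{equation}\label{eq:dLambda}
K^\top\Lambda'[H]+\Lambda'[H]K=H^\top\Lambda+\Lambda H .
\end{equation}
Let $\mathcal B$ be the matrix of the linear system \eqref{eq:eta}. Looking at a block $z^j$ of largest norm gives $\max_j|(\mathcal Bz)^j|\ge\rho\max_j|z^j|$. Thus $\eta$ is unique and smooth. Differentiating \eqref{eq:eta} repeatedly, the same inequality bounds each derivative of $\eta^i$ on $\Theta$ in terms of $\Theta$ and the three quantities at the end of Theorem \ref{thm:regret}.

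Put $y=x-\eta$. Then $Ax-\bar a=-Ky$ and $\nabla v=R\bar a$. By \eqref{eq:eta},
\[
f(x,a;A)=f(\eta,0;A)-y^\top A^\top RA\eta+y^\top Qy+\tfrac12|a|_R^2 .
\]
Moreover,
\[
\tfrac12|a|_R^2+\bar a^\top R(Ax-a)
=\tfrac12|a-\bar a|_R^2+y^\top\big(\Lambda A-\tfrac12\Lambda R^{-1}\Lambda\big)y+y^\top A^\top RA\eta+\tfrac12|A\eta|_R^2 .
\]
When these are combined, the linear terms in $y$ cancel, and the quadratic terms cancel by \eqref{eq:ARE}. This proves \eqref{eq:square}. It\^o's formula for $v(X_t;A)$ then gives Proposition \ref{prop:dec}. The stochastic integral has mean zero because admissibility implies $\E\sup_{t\le T}|X_t|^2<\infty$. \qed

\subsection{Auxiliary Results}

For random variables indexed by real or integer $t\ge1$, we write $Y_t\prec t^a$, or $Y_t=O_\prec(t^a)$, if $\|Y_t\|_p\le C_{p,\epsilon}t^{a+\epsilon}$ for all $p\ge1$ and $\epsilon>0$. Such bounds can be multiplied. A family of events is \emph{rare} if its probabilities are $O(t^{-q})$ for every $q$. If $Y_t\prec t^a$, then $\{|Y_t|>t^{a+\epsilon}\}$ is rare.

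Let $\bar\mu_t$ and $\bar\Sigma_t$ be the mean and covariance of the truncated posterior, and let $\cH_t=\sigma(A,\xi,W_s:s\le t)$. For an admissible strategy put
\[
u_t=\alpha_t-\bar a(X_t;A),\qquad D_t=X_t-X^*_t .
\]
By \eqref{eq:lyap}, $\|e^{-Kt}\|\le Ce^{-ct}$ uniformly on $\Theta$. Since $\dot D=-KD-u$, Young's convolution inequality gives
\begin{equation}\label{eq:D}
D_t=-\int_0^te^{-K(t-s)}u_s\,ds,\qquad\int_0^t|D_s|^2ds\le C\int_0^t|u_s|^2ds .
\end{equation}
All moments of $X_t^*$ are bounded in $t$, and $cI\preceq\cI\preceq CI$ on $\Theta$.

Let $\cL_{A,B}$ be the generator of \eqref{eq:dyn} under $\bar a(\cdot;B)$. Its drift matrix is $M_{A,B}=A-R^{-1}\Lambda(B)$. By \eqref{eq:lyap} we can fix $\epsilon_0>0$ such that
\begin{equation}\label{eq:local}
M_{A,B}^\top\Lambda(A)+\Lambda(A)M_{A,B}\preceq-Q\qquad\text{if }A\in\Theta,\ |A-B|\le\epsilon_0 .
\end{equation}
For such pairs, the mean and covariance of the diffusion with generator $\cL_{A,B}$ converge at a uniform exponential rate. So do their derivatives in $(A,B)$, by Duhamel's formula. In particular, let $h$ be a polynomial of degree at most two with $\int h\,dm=0$. Then $w(x)=\int_0^\infty e^{s\cL_{A,A}}h(x)\,ds$ is a polynomial of degree at most two that solves the Poisson equation
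\begin{equation}\label{eq:poisson}
\cL_{A,A}w=-h .
\end{equation}
It is smooth in $A$ if $h$ is.

The first two lemmas hold for every admissible strategy.

\begin{lemma}\label{lem:post}
Let $\tau$ be a bounded $(\cF_t)$-stopping time, and let $Z=\Sigma_\tau^{-1/2}(A-\mu_\tau)$.
\begin{enumerate}
\item[(1)] $\E e^{|Z|^2/4}\le C$ and $\bar\Sigma_\tau\preceq\Sigma_\tau$.
\item[(2)] Suppose that $r\ge1$ and $\PP(\|\Sigma_\tau^{-1}-r\cI\|>r^{3/4})\le C_0r^{-1/8}$. Then, outside an event of probability at most $Cr^{-1/16}$,
\[
\|r\bar\Sigma_\tau-\cI^{-1}\|+\sqrt r\,|\bar\mu_\tau-\mu_\tau|+|\bar\mu_\tau-A|\le Cr^{-1/32},
\qquad\E\big[|A-\bar\mu_\tau|^4\mid\cF_\tau\big]\le Cr^{-2}.
\]
Here $C$ may depend on $C_0$, but not on $r$ or $\tau$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:info}
There are random variables $\Gamma_t\prec t^{1/2}$, the same for all strategies, such that
\[
\sup_{s\le t}\|\Sigma_s^{-1}-s\cI\|\le\Gamma_t\Big(1+\int_0^t|u_s|^2ds\Big).
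\]
\end{lemma}

The other three lemmas concern the algorithm, and we write $X$ for $\hat X$. By convexity $\hat A_k\in\Theta$. The feedback coefficients are therefore bounded, and $\hat\alpha$ is admissible.

Let $\cG_k$ be generated by $\xi_0,\dots,\xi_{k-1}$ and the path of $X$ up to $t_k$. The posterior at $t_k$ is $\cG_k$-measurable, so it is also the law of $A$ given $\cG_k$. The variable $\xi_k$ is independent of $(A,W,\xi_0,\dots,\xi_{k-1})$. Hence, given $\cG_k$,
\begin{equation}\label{eq:match}
A-\bar\mu_{t_k}\text{ and }\hat A_k-\bar\mu_{t_k}\text{ are independent and centered, with covariances }\bar\Sigma_{t_k}\text{ and }\bar\Sigma_{t_k}/L .
\end{equation}
Each sample has the same conditional law as $A$. Lemma \ref{lem:post}(1), Jensen's inequality, and the Cauchy--Schwarz inequality thus give
\begin{equation}\label{eq:subg}
\E\exp\big(|\Sigma_{t_k}^{-1/2}(A-\hat A_k)|^2/16\big)\le C .
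\end{equation}

The episode rule gives $1\le T_k\le\ell_k\le k+2$, and $T_{k-j}\ge\ell_k-j$ for $1\le j\le k$. Summing these inequalities, we get
\begin{equation}\label{eq:episodes}
t_k\ge k,\qquad t_k+\ell_k\le\tfrac12(k+3)^2,\qquad\ell_k\le2+\sqrt{2t_k}.
\end{equation}
In particular,
\begin{equation}\label{eq:tprime}
t_{k(t)}\ge t':=t-2-\sqrt{2t}\ge t/2\qquad\text{for }t\ge16 .
\end{equation}

\begin{lemma}\label{lem:excite}
For every $q>0$ there is $\theta>0$ such that $\E\exp(-\theta/\|\Sigma_t\|)\le C_qe^{-qt}$ for all $t\ge0$.
\end{lemma}

\begin{lemma}\label{lem:stable}
For every $p\ge1$ we have $\sup_t\E|X_t|^p<\infty$. Moreover,
\[
\sup_{s\le t}|X_s|\prec1,\qquad|A-\hat A_{k(t)}|+|u_t|+|D_t|\prec t^{-1/2},\qquad\sup_{s\le t}\|\Sigma_s^{-1}-s\cI\|\prec t^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:epi}
Let $k_*=\sup\{k:T_k<\ell_k\}$, with $\sup\emptyset=0$.
\begin{enumerate}
\item[(1)] All moments of $k_*$ are finite, $T_k\ge k+1-k_*$, and $-3\le k(t)-\sqrt{2t}\le k_*$. For any random variables $Y_k$,
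\begin{equation}\label{eq:index}
\|Y_{k(t)}\|_4\le C\sup_{k\ge\sqrt{2t}-3}\|Y_k\|_8 .
\end{equation}
\item[(2)] For $p\ge1$ and $k\ge1$, $\|A-\hat A_k\|_p+\|A-\bar\mu_{t_k}\|_p\le C_p/k$.
\item[(3)] For each $p\ge1$ there is $\delta>0$ such that
$\|\frac{k^2}2\bar\Sigma_{t_k}-\cI^{-1}\|_p+k\|\bar\mu_{t_k}-\mu_{t_k}\|_p\le C_pk^{-\delta}$ for $k\ge1$.
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem:post}}

(1) Let $\gamma_t=\cN(\mu_t,\Sigma_t)(\Theta)$ and $\cN_0=\cN(\mu_0,\Sigma_0)$. Formula \eqref{eq:lik} makes sense for all $B\in\M$, and $\gamma_t=\int_\Theta\mathsf L_t\,d\cN_0/\int_\M\mathsf L_t\,d\cN_0$. The ratio $\mathsf L_t(B)/\mathsf L_t(A)$ is the stochastic exponential of $\int(\Phi(X_s)(B-A))^\top dW_s$, so it is an $(\cH_t)$-supermartingale. Conditioning on $\cF_\tau$, we obtain
\[
1\ge\E\Big[\frac{\int_\M\mathsf L_\tau\,d\cN_0}{\mathsf L_\tau(A)}\Big]=\E\Big[\frac{\gamma_0}{\gamma_\tau}\Big].
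\]
Given $\cF_\tau$, the vector $Z$ is a standard Gaussian conditioned on a set of measure $\gamma_\tau$. Therefore $\E e^{|Z|^2/4}\le2^{n/2}\,\E[1/\gamma_\tau]\le2^{n/2}/\gamma_0$. The second claim is the Brascamp--Lieb inequality \cite{BL}: a Gaussian law with covariance $\Sigma$, conditioned on a convex set, has covariance at most $\Sigma$.

(2) We may assume that $r$ is large. Outside the event in the hypothesis, $\|r\Sigma_\tau-\cI^{-1}\|\le Cr^{-1/4}$. Let $Z'$ be an independent standard Gaussian, and put $A'=\mu_\tau+\Sigma_\tau^{1/2}Z'$. Then
\[
\E[1-\gamma_\tau]=\PP(A'\notin\Theta)\le\PP\big(\operatorname{dist}(A,\partial\Theta)\le r^{-1/8}\big)+C_0r^{-1/8}+\PP(|Z-Z'|>cr^{3/8})\le Cr^{-1/8},
\]
because the inner boundary layer of width $\epsilon$ of a convex body has volume $O(\epsilon)$. Discard also the events $\{1-\gamma_\tau>r^{-1/16}\}$ and $\{|Z|>r^{1/4}\}$, which have probability $O(r^{-1/16})$. On the remaining event, the Cauchy--Schwarz inequality shows that the conditional moments of $Z$ up to order four differ from the standard Gaussian ones by at most $C(1-\gamma_\tau)^{1/2}\le Cr^{-1/32}$. The claims follow from $A=\mu_\tau+\Sigma_\tau^{1/2}Z$. \qed

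\subsubsection{Proof of Lemma \ref{lem:info}}

Apply \eqref{eq:poisson} to the entries of $\Phi^\top\Phi-\cI$. It\^o's formula and the Burkholder--Davis--Gundy inequality give
\[
\sup_{s\le t}\Big\|\int_0^s\Phi(X^*_r)^\top\Phi(X^*_r)\,dr-s\cI\Big\|\prec t^{1/2}.
\]
Replacing $X^*$ by $X$ changes the integral by at most
$C\int_0^t|D|^2+C(\int_0^t|D|^2)^{1/2}(\int_0^t|X^*|^2)^{1/2}$.
Now use \eqref{eq:D} and $\int_0^t|X^*|^2\prec t$. \qed

\subsubsection{Proof of Lemma \ref{lem:excite}}

\textbf{Step 1: A small-ball bound that is uniform in the initial state.}
Let $dY=(MY+b)\,ds+\sigma\,dW$, where $M$ ranges over a compact set and $b,Y_0\in\R^d$ are arbitrary. We claim that
\begin{equation}\label{eq:smallball}
\omega(\epsilon):=\sup_{M,b,Y_0}\PP\Big(\lambda_{\min}\Big(\int_0^1Y_sY_s^\top ds\Big)\le\epsilon\Big)\longrightarrow0\qquad\text{as }\epsilon\downarrow0 .
\end{equation}
Fix nonzero functions $\psi_l\in C_c^\infty((\frac{l-1}d,\frac ld))$ for $l\in[d]$. Put $P(z)=z\det(zI-M)$ and $g_l=P(-\partial_s)\psi_l$. The $g_l$ have disjoint supports. They are nonzero, by uniqueness for linear differential equations. By the Cayley--Hamilton theorem, $P(\partial_s)$ annihilates both $\E Y_s$ and $e^{Ms}$. Integration by parts therefore gives
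\[
\zeta_l:=\int_0^1g_l(s)Y_s\,ds=\int_0^1H_l(s)\sigma\,dW_s,\qquad H_l(s)=\int_s^1g_l(r)e^{M(r-s)}dr,
\]
and shows that $H_l$ vanishes outside $(\frac{l-1}d,\frac ld)$. Thus the $\zeta_l$ are independent centered Gaussian vectors whose laws do not depend on $b$ or $Y_0$.

Since $H_l'=-g_lI-H_lM$, the identity $z^\top H_l\equiv0$ forces $z=0$. The covariances of the $\zeta_l$ are therefore nondegenerate, and they are continuous in $M$. Hence the joint density of $(\zeta_1,\dots,\zeta_d)$ is at most $Ce^{-c|\cdot|^2}$, uniformly in $M$. Bessel's inequality gives $\int_0^1YY^\top ds\succeq c\sum_l\zeta_l\zeta_l^\top$. Singular matrices form a null set, so \eqref{eq:smallball} follows.

\textbf{Step 2: Adding blocks.}
Let $\beta_j=\lambda_{\min}(\int_{2j}^{2j+2}XX^\top ds)$. Let $\tau$ be the first switching time after $2j$, capped at $2j+1$. Episodes last at least one unit of time, so the feedback is constant on $[2j,2j+1)$ or on $[\tau,\tau+1)$. Apply \eqref{eq:smallball} to the two diffusions started at $2j$ and at $\tau$ with the current feedback frozen. This gives $\PP(\beta_j\le\epsilon\mid\cH_{2j})\le2\omega(\epsilon)$. Choosing $\epsilon$ small and then $\theta'$ large, we get $\E[e^{-\theta'\beta_j}\mid\cH_{2j}]\le e^{-2q}$. Finally, $\|\Sigma_t\|^{-1}\ge c\sum_{j<\lfloor t/2\rfloor}\beta_j$, and iterated conditioning proves the lemma. \qed

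\subsubsection{Proof of Lemma \ref{lem:stable}}

We first show that the moments grow more slowly than every exponential, and then that they are bounded.

\textbf{Step 1: Total variation of the samples.}
Let $S_t=\sum_{1\le k\le t}|\hat A_k-\hat A_{k-1}|$. We claim that, for all $p,\epsilon>0$,
\begin{equation}\label{eq:TV}
\E e^{pS_t}\le C_{p,\epsilon}e^{\epsilon t}.
\end{equation}
We have $S_t\le\sum_{k\le t}z_k$, where $z_k=2|\hat A_k-\bar\mu_{t_k}|+|\bar\mu_{t_{k+1}}-\bar\mu_{t_k}|$. The variable $z_k$ is $\cG_{k+1}$-measurable and at most $3\operatorname{diam}\Theta$. By \eqref{eq:match}, the identity $\bar\mu_{t_{k+1}}=\E[A\mid\cG_{k+1}]$, and Lemma \ref{lem:post}(1),
\[
\E[z_k\mid\cG_k]\le3(\tr\bar\Sigma_{t_k})^{1/2}\le C\|\Sigma_{t_k}\|^{1/2}.
\]
Let $\nu$ be the first $k$ with $\|\Sigma_{t_k}\|\le\epsilon_1^2$. Since $t_k\ge k$, Lemma \ref{lem:excite} gives $\PP(\nu>k)\le C_{q,\epsilon_1}e^{-qk}$ for every $q$. Thus $\nu$ has all exponential moments. On $\{\nu\le k\}\in\cG_k$ we have $\E[e^{2pz_k}\mid\cG_k]\le1+C_p\epsilon_1$. Splitting the sum at $\nu$ and using the Cauchy--Schwarz inequality, we find $\E e^{pS_t}\le C_{p,\epsilon_1}(1+C_p\epsilon_1)^{(t+1)/2}$. A small $\epsilon_1$ gives \eqref{eq:TV}.

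\textbf{Step 2: A pathwise bound.}
Fix $t\ge1$ and put
\[
\mathsf M=\sup_{s\le t}|X_s|,\qquad\mathsf w=\sup_{s\le t}|\sigma W_s|,\qquad\Xi_t=\max_{k\le t}|\Sigma_{t_k}^{-1/2}(A-\hat A_k)| .
\]
By \eqref{eq:subg}, $\E e^{\Xi_t^2/16}\le Ct$. In this step we cut the last episode at $t$. For each episode let $y_k=\tr[\Sigma_{t_k}(\Sigma_{t_{k+1}\wedge t}^{-1}-\Sigma_{t_k}^{-1})]$. Then
\begin{equation}\label{eq:yk}
\int_{t_k}^{t_{k+1}\wedge t}|\sigma^{-1}(A-\hat A_k)X_s|^2ds\le\Xi_t^2y_k,
\qquad1+y_k\le\frac{\det\Sigma_{t_k}}{\det\Sigma_{t_{k+1}\wedge t}} .
\end{equation}
The determinants telescope, so $\prod_k(1+y_k)\le(1+C_1t\mathsf M^2)^n$ for some $C_1\ge1$.

Suppose that $\mathsf M\ge C_1t$, so that this product is at most $(1+\mathsf M)^{3n}$. Call an episode \emph{exceptional} if $y_k>\mathsf M$. There are at most $3n$ such episodes. An episode longer than one has determinant ratio at most two, and hence $y_k\le1$. So the exceptional episodes have total length at most $3n$. There are at most $t+1$ episodes in all. By \eqref{eq:yk}, the integral of $|(A-\hat A_{k(s)})X_s|$ over the nonexceptional ones is therefore at most $Ct\,\Xi_t\sqrt{\mathsf M}$.

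Let $Y=X-\sigma W$. During episode $k$,
\[
\dot Y_s=-K(\hat A_k)Y_s+(A-\hat A_k)X_s+K(\hat A_k)\big(\eta(\hat A_k)-\sigma W_s\big).
\]
By \eqref{eq:lyap} at the parameter $\hat A_k$, the function $\varrho_s=|\Lambda(\hat A_{k(s)})^{1/2}Y_s|$ satisfies, almost everywhere,
\[
\dot\varrho_s\le C|(A-\hat A_{k(s)})X_s|+C(1+\mathsf w).
\]
On exceptional episodes we bound the first term by $C(\varrho_s+\mathsf w)$. At time $t_k$, the function $\varrho$ is multiplied by at most $1+C|\hat A_k-\hat A_{k-1}|$. Gronwall's inequality now gives $\mathsf M\le Ce^{CS_t}t(1+\mathsf w+\Xi_t\sqrt{\mathsf M})$. Hence
\[
\mathsf M\le Ce^{CS_t}t^2(1+\mathsf w+\Xi_t^2).
\]
This bound also holds when $\mathsf M<C_1t$. With \eqref{eq:TV}, it yields
\begin{equation}\label{eq:subexp}
\E\sup_{s\le t}|X_s|^p\le C_{p,\epsilon}e^{\epsilon t}\qquad\text{for all }p,\epsilon>0 .
\end{equation}

\textbf{Step 3: Bounded moments.}
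Lemma \ref{lem:excite} with $q=2$ gives $\PP(\|\Sigma_t\|>C/t)\le Ce^{-t}$. By \eqref{eq:tprime}, $|A-\hat A_{k(t)}|\le\Xi_t\|\Sigma_{t/2}\|^{1/2}$ for $t\ge16$. Therefore
\begin{equation}\label{eq:bad}
|A-\hat A_{k(t)}|\prec t^{-1/2},\qquad\PP(|A-\hat A_{k(t)}|>\epsilon_0)\le Ce^{-ct}.
\end{equation}
Let $U(x)=(1+x^\top\Lambda(A)x)^p$. By \eqref{eq:local}, $\cL_{A,B}U\le-cU+C+CU\mathbf 1_{\{|A-B|>\epsilon_0\}}$ for $A,B\in\Theta$. Thus
\[
\frac d{dt}\E U(X_t)\le-c\,\E U(X_t)+C+Ce^{-ct}\|U(X_t)\|_2 .
\]
The last term is bounded, by \eqref{eq:subexp} with a small $\epsilon$. So $\E U(X_t)$ is bounded.

\textbf{Step 4: The remaining claims.}
The feedback coefficients are bounded, so $\E\sup_{j\le s\le j+1}|X_s|^p\le C_p$ for all $j$ and $p$. Summing over $j\le t$ and taking $p$ large gives $\sup_{s\le t}|X_s|\prec1$. Next,
\begin{equation}\label{eq:u}
|u_t|\le C(1+|X_t|)\,|A-\hat A_{k(t)}|\prec t^{-1/2}.
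\end{equation}
Minkowski's inequality and \eqref{eq:D} give $D_t\prec t^{-1/2}$ and $\int_0^t|u|^2\prec1$. Lemma \ref{lem:info} gives the last claim. \qed

\subsubsection{Proof of Lemma \ref{lem:epi}}

(1) By Lemma \ref{lem:stable} and a union bound over dyadic intervals, outside an event that is rare in $k$ we have $\|\Sigma_s^{-1}-s\cI\|\le s^{3/4}$ for all $s\ge k$. In that case \eqref{eq:episodes} gives $\det\Sigma_{t_k}/\det\Sigma_{t_k+\ell_k}=1+O(k^{-1/4})$, so $T_k=\ell_k$ if $k$ is large. Hence $\{T_k<\ell_k\}$ is rare, and $k_*$ has all moments.

For $k>k_*$ we have $T_k=T_{k-1}+1$. Thus $T_k\ge k+1-k_*$ and $t_k\ge\frac12(k-k_*)_+^2$ for all $k$. With \eqref{eq:episodes}, this gives the bounds on $k(t)$. They imply that $\sum_k\PP(k(t)=k)^{1/2}\le C$. Now \eqref{eq:index} follows from $\E|Y_{k(t)}|^4\le\sum_k\PP(k(t)=k)^{1/2}\|Y_k\|_8^4$.

(2) The same bounds give $t_k-k^2/2\prec k$. By Lemma \ref{lem:stable},
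\begin{equation}\label{eq:Sigmak}
\Sigma_{t_k}^{-1}-\tfrac12k^2\cI\prec k .
\end{equation}
So $\|\Sigma_{t_k}\|\le Ck^{-2}$ outside a rare event, and $\|\Sigma_{t_k}\|\le\|\Sigma_0\|$ always. Hence $k^2\Sigma_{t_k}$ is bounded in every $L^p$. By \eqref{eq:subg} and Lemma \ref{lem:post}(1), so are $k(A-\hat A_k)$ and $k(A-\mu_{t_k})$. By conditional Jensen's inequality, so is $k(\bar\mu_{t_k}-\mu_{t_k})$.

(3) By \eqref{eq:Sigmak}, Lemma \ref{lem:post}(2) applies with $\tau=t_k$ and $r=k^2/2$ for $k\ge2$. On its exceptional event use H\"older's inequality, the moment bounds just proved, and $\bar\Sigma_{t_k}\preceq\Sigma_{t_k}$. \qed

\subsection{Proof of Proposition \ref{prop:exp}}

\textbf{Step 1: Reduction.}
Let $w(\cdot;A)$ solve \eqref{eq:poisson} for $h(\cdot;A,A)$, and replace $h$ by $h+\cL_{A,B}w$. This leaves $\phi$ unchanged. It changes the expected integral by $\E[w(X_T;A)-w(X_0;A)]$, which is $O(1)$ by Lemma \ref{lem:stable}. We may therefore assume that $h(\cdot;A,A)=0$.

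\textbf{Step 2: One episode.}
Let $\vartheta$ be a smooth function on $\M$ that equals one on the ball of radius $\epsilon_0/2$ and is supported in the open ball of radius $\epsilon_0$. For $A,B\in\Theta$ and $\ell\ge0$, define $\Psi$ by
\[
\vartheta(A-B)\int_0^\ell e^{s\cL_{A,B}}h(x;A,B)\,ds=\ell\,\vartheta(A-B)\phi(A,B)+\Psi(x,\ell;A,B).
\]
Then $\Psi$ vanishes when $B=A$. By the exponential convergence noted after \eqref{eq:local}, its derivatives in $(A,B)$ up to order two are bounded by $C(1+|x|^2)$, uniformly in $\ell$.

Let $\ell_k^T=\ell_k\wedge(T-t_k)_+$, which is $\cG_k$-measurable. Let $Y$ be the diffusion that continues from $X_{t_k}$ with the feedback $\bar a(\cdot;\hat A_k)$ kept forever. Consider
\[
I_k=\int_{t_k\wedge T}^{t_{k+1}\wedge T}h(X_t;A,\hat A_k)\,dt
\qquad\text{and}\qquad
\vartheta(A-\hat A_k)\int_{t_k}^{t_k+\ell_k^T}h(Y_t;A,\hat A_k)\,dt .
\]
Both are $O_\prec(k)$ uniformly in $T$. They agree outside $\{T_k<\ell_k\}\cup\{|A-\hat A_k|>\epsilon_0/2\}$, which is rare by Lemma \ref{lem:epi}. Conditioning the second one on $\cH_{t_k}$, we get, for $k\ge1$,
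\[
\E I_k=\E\big[\ell_k^T\,\vartheta(A-\hat A_k)\phi(A,\hat A_k)\big]+\E\Psi(X_{t_k},\ell_k^T;A,\hat A_k)+O(k^{-2}).
\]

\textbf{Step 3: Cancellation of the linear terms.}
Expand $\vartheta\phi$ and $\Psi$ in $(A,B)$ around $(\bar\mu_{t_k},\bar\mu_{t_k})$. The constant terms vanish. The linear terms have $\cG_k$-measurable coefficients, so their expectations vanish by \eqref{eq:match}. Lemma \ref{lem:epi}(2) and $X_{t_k}\prec1$ then give $\E\Psi=O(k^{-3/2})$. For $\vartheta\phi$ we keep the quadratic terms. By \eqref{eq:match} and $\ell_k^T\le k+2$,
\[
\E I_k=\frac12\E\Big[\ell_k^T\tr\Big(\bar\Sigma_{t_k}\Big(\nabla_A^2\phi+\frac1L\nabla_B^2\phi\Big)(\bar\mu_{t_k},\bar\mu_{t_k})\Big)\Big]+O(k^{-3/2}).
\]
Let $c_h(A)$ be one half of the trace in \eqref{eq:ch}, so that $c_h$ is bounded and $\E c_h(A)=\mathfrak c(h)$. By Lemma \ref{lem:epi}(2) and (3), uniformly in $T$,
\[
\E I_k=\E\Big[\frac{2\ell_k^T}{k^2}\,c_h(A)\Big]+O(k^{-1-\delta}).
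\]

\textbf{Step 4: Summation.}
The errors are summable, and $\E I_0=O(1)$. For $k<k(T)$ we have $k-k_*\le T_k\le\ell_k^T\le k+2$. For $k>k(T)$ we have $\ell_k^T=0$, and the term $k=k(T)$ is bounded. By Lemma \ref{lem:epi}(1), pathwise,
\[
\sum_{k\ge1}\frac{2\ell_k^T}{k^2}=2\log(1+k(T))+O(1+k_*)=\log T+O(1+k_*).
\]
Multiply by $c_h(A)$ and take expectations. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

\textbf{Step 1: Removing the terminal term and the linear cost.}
Define
\[
\cE(t)=\E\int_0^t\big(D_s^\top QD_s+\tfrac12|\alpha_s-\alpha^*_s|_R^2\big)ds,\qquad\psi(t)=\tfrac12\E[D_t^\top\Lambda D_t].
\]
We have $\dot D=AD-(\alpha-\alpha^*)$ and $u=\alpha-\alpha^*-R^{-1}\Lambda D$. With \eqref{eq:ARE}, these give, for almost every $t$,
\begin{equation}\label{eq:energy}
\cE'(t)=\tfrac12\E|u_t|_R^2-\psi'(t),\qquad\E\big[|u_t|^2+|D_t|^2+|\dot D_t|^2\big]\le C\cE'(t).
\end{equation}
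Also, $v(X_T)=v(X_T^*)+\nabla v(X_T^*)^\top D_T+\frac12D_T^\top\Lambda D_T$. Proposition \ref{prop:dec} therefore gives
\[
\cR(\alpha,T)\ge\cE(T)-C\|D_T\|_2-C .
\]
Since $\E[X_t^*-\eta\mid A]=e^{-Kt}(X_0-\eta)$, we have $\E\int_0^Tg_t^\top(X^*_t-\eta)\,dt=O(1)$. By Young's inequality and \eqref{eq:energy},
\[
|\E g_t^\top D_t|\le\tfrac12(1+t)^{-\delta_0}\cE'(t)+C(1+t)^{-1-\delta_0}.
\]
Put $\varpi(t)=1-\frac12(1+t)^{-\delta_0}\in[\frac12,1]$ and $\tilde\cE(t)=\int_0^t\varpi\,\cE'\,ds$. The left side in the proposition is then at least $\tilde\cE(T)-C\|D_T\|_2-C$. Moreover,
\[
\|D_T\|_2^2\le C\,\E\int_{T-1}^T(|D|^2+|\dot D|^2)\,dt\le C\big(\tilde\cE(T)-\tilde\cE(T-1)\big).
\]
So that left side is at least $\tilde\cE(T-1)-C$, and it remains to prove
\begin{equation}\label{eq:goal}
\tilde\cE(S)\ge\kappa\log S-C\qquad\text{for all }S\ge1 .
\end{equation}

\textbf{Step 2: A small accumulated loss forces a current loss.}
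We claim that, if $t\ge1$ and $\tilde\cE(t)\le\kappa\log t$, then
\begin{equation}\label{eq:pointwise}
\frac t2\,\E|u_t|_R^2\ge\kappa-Ct^{-1/32}-C\|D_t\|_2 .
\end{equation}
We may assume that $\|D_t\|_2\le1$, since otherwise the claim is trivial. By \eqref{eq:energy}, $\E\int_0^t|u|^2\le C\log t$. Lemma \ref{lem:info} and Markov's inequality give
\[
\PP(\|\Sigma_t^{-1}-t\cI\|>t^{3/4})\le\PP(\Gamma_t>t^{9/16})+\PP\Big(1+\int_0^t|u|^2>t^{3/16}\Big)\le Ct^{-1/8}.
\]
Let $\Omega_t$ be the event on which the conclusions of Lemma \ref{lem:post}(2) hold with $\tau=r=t$.

The variables $\alpha_t$ and $X_t$ are $\cF_t$-measurable. Hence $\E[|u_t|_R^2\mid\cF_t]$ is at least the trace of the conditional covariance of $R^{1/2}\bar a(X_t;A)$. Taylor's formula gives
\[
\bar a(x;A)=\bar a(x;\bar\mu_t)+G(x;\bar\mu_t)(A-\bar\mu_t)+O\big((1+|x|)|A-\bar\mu_t|^2\big).
\]
Put $\varkappa(x)=\frac12\tr[\cI^{-1}G(x;A)^\top RG(x;A)]$. On $\Omega_t$ we conclude that
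\[
\frac t2\,\E[|u_t|_R^2\mid\cF_t]\ge\varkappa(X_t)-Ct^{-1/32}(1+|X_t|^2).
\]
Off $\Omega_t$ the left side is nonnegative. The function $\varkappa$ is quadratic with bounded coefficients, so
\[
\E|\varkappa(X_t)-\varkappa(X_t^*)|\le C\|D_t\|_2,\qquad\E[\mathbf 1_{\Omega_t^c}\varkappa(X_t^*)]\le Ct^{-1/32},\qquad\E\varkappa(X_t^*)=\kappa+O(e^{-ct}).
\]
Taking expectations proves \eqref{eq:pointwise}.

\textbf{Step 3: The last crossing.}
Let $s$ be the largest point of $[1,S]$ with $\tilde\cE(s)\ge\kappa\log s$. It exists because $s=1$ qualifies. If $s\ge S/2$, then \eqref{eq:goal} follows from the monotonicity of $\tilde\cE$.

Otherwise, for every $t\in[s,S]$ we have \eqref{eq:pointwise} and $\int_0^t\|D_r\|_2^2dr\le C\log t$. The latter bound provides a point $S'\in[S/2,S]$ with $\psi(S')\le C$. By the Cauchy--Schwarz inequality on dyadic intervals, it also gives
\[
\int_s^S\frac{\|D_t\|_2}t\,dt\le C\sum_{j\ge0}2^{-j/2}\sqrt{j+1}\le C .
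\]
Since $\varpi$ is increasing and $\psi\ge0$, integration by parts gives $\int_s^{S'}\varpi\psi'\,dt\le\psi(S')$. Using \eqref{eq:energy} and \eqref{eq:pointwise}, we obtain
\[
\tilde\cE(S)\ge\tilde\cE(s)+\frac12\int_s^{S'}\varpi(t)\,\E|u_t|_R^2\,dt-\psi(S')\ge\kappa\log s+\kappa\log\frac{S'}s-C .
\]
This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:regret}}

Take $h(x;A,B)=\frac12|\bar a(x;B)-\bar a(x;A)|_R^2$. Then
\[
\phi(A,B)=\frac12\int|G(x;A)(B-A)|_R^2\,m(dx)+O(|B-A|^3).
\]
On the diagonal, both $\nabla_A^2\phi$ and $\nabla_B^2\phi$ equal $\int G^\top RG\,dm$. Hence $\mathfrak c(h)=(1+1/L)\kappa$. The terminal term in Proposition \ref{prop:dec} is bounded by Lemma \ref{lem:stable}, so Proposition \ref{prop:exp} gives the first expansion. The second follows from the case $L=\infty$ and from Proposition \ref{prop:lower} with $g=0$.

The linear part of $x\mapsto G(x;A)H$ is $R^{-1}\Lambda'[H]$. By \eqref{eq:dLambda} it is nonzero for $H=I_d\in\M$. Since $m$ is nondegenerate, $\kappa>0$.

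Finally, the algorithm and the right side of Proposition \ref{prop:dec} involve the other players only through the function $\eta^i$. Our estimates use only bounds on finitely many of its derivatives. These bounds are independent of $N$ by Section \ref{sec:A1}. \qed

\subsection{Proof of Proposition \ref{prop:nonconvex}}

The hypothesis gives $M_{A,B}+M_{A,B}^\top\preceq-2cI$ on $\Theta^2$, and $\hat A_k\in\Theta$ because $L=1$. It\^o's formula for $(1+|X_t|^2)^p$ shows directly that all moments of $X_t$ are bounded. Given this, convexity plays no role in the proofs of the first bound in Lemma \ref{lem:post}(1), of Lemmas \ref{lem:info} and \ref{lem:excite}, of \eqref{eq:subg} and \eqref{eq:bad}, of Step 4 of Lemma \ref{lem:stable}, or of Lemma \ref{lem:epi}(1) and (2). The last two give $\|A-\hat A_{k(t)}\|_4\le C(1+t)^{-1/2}$. By \eqref{eq:u}, $\E|u_t|^2\le C/(1+t)$, and Proposition \ref{prop:dec} completes the proof. \qed

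\subsection{Proof of Proposition \ref{prop:bias}}

The proof of Theorem \ref{thm:regret} shows that $\E\int_0^T|u|^2\le C\log T$. The first bound follows from \eqref{eq:D} and $\hat\alpha-\alpha^*=u+R^{-1}\Lambda D$.

For the second, \eqref{eq:D} gives
\[
\E[X_t\mid A]-\eta=e^{-Kt}(X_0-\eta)-\int_0^te^{-K(t-s)}\E[u_s\mid A]\,ds .
\]
It is therefore enough to show that $\|\E[u_t\mid A]\|_2\le Ct^{-1/2-\delta}$ for $t\ge16$. Put $G_t=G(X_t^*;A)$ and $\tau=t_{k(t)}$, so that $\tau\in[t',t]$ by \eqref{eq:tprime}. Taylor's formula and Lemma \ref{lem:stable} give
\[
u_t=G_t(\hat A_{k(t)}-\bar\mu_\tau)+G_t(\bar\mu_\tau-\mu_\tau)+G_t(\mu_\tau-A)+O_\prec(t^{-1}).
\]
We treat the three terms in turn.

\textbf{Sampling.}
By \eqref{eq:episodes}, outside the rare event $\{k_*\ge\sqrt{2t}-3\}$ the first term equals
\[
\sum_{k\le t}\mathbf 1_{\{t_k\le t<t_k+\ell_k\}}\,G_t(\hat A_k-\bar\mu_{t_k}).
\]
In the $k$th summand, the indicator and $G_t$ are functions of $(A,W,\xi_0,\dots,\xi_{k-1})$. Given these variables, $\hat A_k-\bar\mu_{t_k}$ has mean zero. So the sum has mean zero given $A$. Both the sum and the first term are $O_\prec(t)$, so the rare event contributes $O(t^{-1})$ in $L^2$.

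\textbf{Truncation.}
By \eqref{eq:index} and Lemma \ref{lem:epi}(3), $\|\bar\mu_\tau-\mu_\tau\|_4\le Ct^{-1/2-\delta}$. The second term is therefore $O(t^{-1/2-\delta})$ in $L^2$.

\textbf{Estimation.}
Let $\mathcal M_s=\int_0^s\Phi(X_r)^\top dW_r$. Proposition \ref{prop:post} gives
$\mu_\tau-A=\Sigma_\tau(\Sigma_0^{-1}(\mu_0-A)+\mathcal M_\tau)$.
By Lemma \ref{lem:stable}, $\Sigma_\tau^{-1}-t\cI\prec t^{1/2}$, and so $\Sigma_\tau-(t\cI)^{-1}\prec t^{-3/2}$. The Burkholder--Davis--Gundy inequality gives $\mathcal M_{t'}\prec t^{1/2}$ and $\sup_{t'\le s\le t}|\mathcal M_s-\mathcal M_{t'}|\prec t^{1/4}$. Hence
\[
G_t(\mu_\tau-A)=G_t(t\cI)^{-1}\mathcal M_{t'}+O_\prec(t^{-3/4}).
\]
Since $G$ is affine in $x$ and $t-t'\ge\sqrt t$,
\[
\E[G_t\mid\cH_{t'}]=G(\eta;A)+O\big(e^{-c\sqrt t}(1+|X_{t'}^*|)\big).
\]
Also, $\E[\mathcal M_{t'}\mid A]=0$. The conditional mean of the third term given $A$ is thus $O_\prec(t^{-3/4})$. \qed

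\subsection{Proof of Theorems \ref{thm:nash} and \ref{thm:cost}}\label{sec:game}

We restore the player indices. The conditional law of all the processes given $A$ is the same under each $\PP^j$, and the densities $d\pi^i/d\pi^j$ are bounded. By Proposition \ref{prop:bias}, the functions $b^j_t(A)=\E^j[\hat X^j_t\mid A]-\eta^j$ therefore satisfy
\begin{equation}\label{eq:b}
\big(\E^i|b^j_t|^2\big)^{1/2}\le C(1+t)^{-1/2-\delta}\qquad\text{for all }i,j .
\end{equation}
Expanding $F^i$ around $(\eta^1,\dots,\eta^N)$ gives
\[
F^i(\boldsymbol x,a)=f^i(x^i,a;A)+\sum_{j\ne i}h^{ij}(x^j;A)+\sum_{j\ne l}(x^j-\eta^j)^\top Q^i_{jl}(x^l-\eta^l).
\]
Under any admissible profile the states of the players are independent given $A$, because $X^j$ is a function of $(A,W^j,\xi^j)$. Put $g_t=2\sum_{j\ne i}Q^i_{ij}b^j_t$. For every $\alpha\in\mathcal A^i$ we obtain
\begin{equation}\label{eq:split}
J^i_T([\hat\bal^{-i};\alpha])=\cR^i(\alpha,T)+\E^i\int_0^Tg_t^\top(X^i_t-\eta^i)\,dt+\Delta_T,
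\end{equation}
where
\[
\Delta_T=T\,\E^i[\lambda^i(A)]+\sum_{j\ne i}\E^i\int_0^Th^{ij}(\hat X^j_t;A)\,dt+\sum_{\substack{j,l\ne i\\ j\ne l}}\E^i\int_0^T(b^j_t)^\top Q^i_{jl}b^l_t\,dt
\]
does not depend on $\alpha$.

By \eqref{eq:b}, Proposition \ref{prop:lower} applies to $g$. So the right side of \eqref{eq:split} is at least $\Delta_T+\kappa^i\log T-C$ for every $\alpha$. Now let $\alpha$ be the algorithm with any number $L$ of samples, and let $b^i$ be its bias. The integral term in \eqref{eq:split} is then $\E^i\int_0^Tg_t^\top b^i_t\,dt$, which is $O(1)$ by \eqref{eq:b}. By Theorem \ref{thm:regret},
\begin{equation}\label{eq:final}
J^i_T([\hat\bal^{-i};\alpha])=\Delta_T+\Big(1+\frac1L\Big)\kappa^i\log T+O(1).
\end{equation}
The case $L=\infty$ shows that the infimum over $\mathcal A^i$ equals $\Delta_T+\kappa^i\log T+O(1)$. Subtracting this from the case $L=L_i$ proves Theorem \ref{thm:nash}.

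The last sum in $\Delta_T$ is $O(1)$ by \eqref{eq:b}. Proposition \ref{prop:exp}, applied to player $j$, gives
\[
\E^i\int_0^Th^{ij}(\hat X^j_t;A)\,dt=\E^j\int_0^T\frac{d\pi^i}{d\pi^j}(A)\,h^{ij}(\hat X^j_t;A)\,dt=\chi^{ij}\log T+O(1).
\]
Substituting into \eqref{eq:final} with $L=L_i$ proves Theorem \ref{thm:cost}. \qed

\end{document}
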